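\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\question}[1]{\par\medskip\noindent\textbf{Question.} \textit{#1}\par\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Real}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks

\title{Learning Sparse Quantum States in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a $k$-sparse pure state on $n$ qubits can be learned from the optimal number of copies, in time linear in the number of qubits those copies contain. Sen recently reached infidelity $\eps$ with $\tilde O(k/\eps)$ copies and $\tilde O(kn/\eps)$ time, and asked whether the logarithmic factors are necessary. We remove all of them. For constant or inverse polynomial failure probability $\delta$, our algorithm uses $O((k+\log(1/\delta))/\eps)$ copies and $O(n)$ gates and arithmetic operations per copy, including all post-processing. It measures one copy at a time and needs two ancilla qubits. The result extends to mixed states of every fixed rank: at constant failure probability, $O(k/\eps)$ single-copy measurements and $O(kn/\eps)$ time suffice. Both results come from a linear-time algorithm that learns $k$-sparse states of arbitrary rank in operator norm.
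\end{abstract}

\section{Introduction}
To learn a distribution supported on $k$ strings, it is enough to draw the optimal number of samples and count them. Up to a constant factor, processing the data costs no more than reading it. We ask whether quantum state tomography can be equally cheap. Following Sen \cite{Sen26}, we call an $n$-qubit pure state \emph{$k$-sparse} if at most $k$ of its computational basis amplitudes are nonzero. The locations of these amplitudes are unknown. The main theorem of \cite{Sen26} learns such a state to infidelity $\eps$ with $\tilde O(k/\eps)$ copies and $\tilde O(kn/\eps)$ time, where $\tilde O$ hides powers of $\log k$, $\log n$ and $\log(1/\eps)$. We show that none of these factors is needed.

\begin{theorem}\label{thm:pure}
Fix a constant $a\ge1$. Algorithm~\ref{alg:pure} takes $k$, $\eps$, $\delta\ge(nk)^{-a}$ and copies of an unknown $k$-sparse $n$-qubit state $\ket\psi$. With probability at least $1-\delta$ it lists the amplitudes of a $k$-sparse state $\ket{\hat\psi}$ with $|\langle\psi|\hat\psi\rangle|^2\ge1-\eps$. It uses
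\[
O\!\left(\frac{k+\log(1/\delta)}{\eps}\right)\text{ copies}\qquad\text{and}\qquad
O\!\left(n\cdot\frac{k+\log(1/\delta)}{\eps}\right)\text{ time},
\]
and measures each copy separately with two ancilla qubits. The guarantee also holds if the copies are of any mixed state $\rho$ with $\bra\psi\rho\ket\psi\ge1-c\eps$, where $c>0$ is an absolute constant.
\end{theorem}

Time includes both quantum gates and classical computation; the model is specified in Section~\ref{sec:overview}. For comparison, already on states whose nonzero amplitudes have equal modulus, the analysis in \cite{Sen26} gives about $k\log^2(k)\log^2(k/\delta)/\eps$ copies, each measured with $O(n\log k)$ gates.

A mixed state is $k$-sparse if at most $k$ of its diagonal entries are nonzero. Such states of rank $r$ are learned in \cite{Sen26} by purifying $\tilde O(kr/\eps)$ copies jointly, in time polynomial in $n$ and the number of copies. We make the time linear in $k$, $n$ and $1/\eps$. Write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity, and put
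\begin{equation}\label{eq:Lambda}
\Lambda=1+\frac{\log(1/\delta)}{\log(ek)}.
\end{equation}
Thus $\Lambda=O(1)$ whenever $\delta$ is constant or inverse polynomial in $k$.

\begin{theorem}\label{thm:mixed}
Fix a constant $a\ge1$. Algorithm~\ref{alg:mixed} takes $k$, $r\le k$, $\eps$, $\delta\ge(nk)^{-a}$ and copies of an unknown $k$-sparse $n$-qubit state $\rho$ of rank at most $r$. With probability at least $1-\delta$ it returns the eigenvalues and eigenvectors of a state $\hat\rho$ of rank at most $r$ with $F(\rho,\hat\rho)\ge1-\eps$. It uses $O(r^8\Lambda k/\eps)$ copies and $\poly(r)\cdot\Lambda kn/\eps$ time, and measures each copy separately with $O(r)$ ancilla qubits.
\end{theorem}

The copy bound of Theorem~\ref{thm:pure} is optimal in $k$, $\eps$ and $\delta$, even among algorithms that measure all copies jointly. The same holds for Theorem~\ref{thm:mixed} when $r$ and $\Lambda$ are bounded (Proposition~\ref{prop:lower}). Under the convention of \cite{Sen26} that reading a copy costs $n$ steps, the time bounds are then optimal too. We note two consequences.

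\paragraph{General pure states.} Taking $k=2^n$ gives tomography of arbitrary pure states with $O(2^n/\eps)$ copies and $O(n2^n/\eps)$ time, with failure probability $2^{-an}$. To our knowledge this time bound is new.

\paragraph{Time-optimal tomography at fixed rank.} The first open question of \cite{Sen26} asks for rank-$r$ tomography in $O(rn2^n/\eps)$ time, and in $O(rnk/\eps)$ time for sparse states. Theorem~\ref{thm:mixed} answers both versions for every fixed $r$, and up to logarithmic factors for polylogarithmic $r$. It does not settle them for larger $r$, since our dependence on the rank is polynomial rather than linear.

\subsection{Prior Work}
In dimension $D$, pure states can be learned from $O((D+\log(1/\delta))/\eps)$ copies \cite{GKKT20}, and this can be done in polynomial time \cite{PSTW25}. For sparse states, Sen \cite{Sen26} records an algorithm of Grewal and Liang \cite{GL25} with $O((k+\log n)/\eps)$ copies and $O(k^3+nk^2/\eps)$ time. So the copy bound of Theorem~\ref{thm:pure} is not new by itself. Our contribution is to attain it in linear time.

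For general pure states, Grewal, Gupta, He, Sen and Singhal \cite{GGHSS26} achieved $\tilde O(2^n/\eps)$ copies and time with Pauli measurements. Cho and Kim \cite{CK26} then used $O(2^n\log(1/\delta)/\eps)$ copies, Clifford circuits of depth $O(\log n)$, and $\tilde O(2^n)$ time to process the outcome histograms. Both time bounds have polylogarithmic overhead, and neither scales with $k$. Lee, Jiang and Sharma \cite{LJS26} learn sparse states from single-qubit measurements, even in an unknown product basis, with a higher polynomial dependence on the sparsity in the number of copies. The measurements in these three papers are shallower than ours.

Several of our tools are borrowed. Tomography by a controlled swap with a known state goes back to Ekert et al.\ \cite{EAO02}, who read the control qubit to estimate an overlap. We also read both registers, and we never prepare the known state in full. Our implementation combines state preparation from conditional probabilities \cite{GR02} with early measurement and feed-forward, as in the semiclassical Fourier transform \cite{GN96}. Recovering a matrix from sampled entries after deleting overfull rows is the method of Keshavan, Montanari and Oh \cite{KMO10}. Our analysis of it adapts the light and heavy pairs argument of Kahn and Szemer\'edi \cite{FKS89,FO05}. Finally, projecting out the large eigenvectors adaptively in order to learn in fidelity is the strategy of Chen, Huang, Li, Liu and Sellke \cite{CHLLS23}.

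\subsection{Operator Norm Estimation}
The core of the paper is an algorithm that makes no assumption on the rank. For a state $\rho$, let $p_x=\bra x\rho\ket x$, and let
\[
\tau=\min_{|U|\le k}p(U^c)
\]
be the probability mass outside the $k$ likeliest strings. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

\begin{theorem}\label{thm:op}
Algorithm~\ref{alg:op} takes $k,\eta,\delta$ and $2N$ copies of an arbitrary $n$-qubit state $\rho$, where $N=\Theta(\Lambda k/\eta^2)$. In time $O(nN)$ it returns a Hermitian matrix $\hat\rho$, supported on at most $k$ strings and having at most $2N$ nonzero entries. With probability at least $1-\delta$,
\[
\|\hat\rho-\rho\|\le\eta+O(\sqrt\tau).
\]
\end{theorem}

The sparsity of $\hat\rho$ matters as much as its accuracy. Multiplying a vector by $\hat\rho$ takes $O(N)$ time. Since $\log k\le n$, we can afford the $O(\log k)$ multiplications that the power method needs.

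\subsection{Technical Overview}\label{sec:overview}
\paragraph{Sampling matrix entries.} We first measure in the computational basis and form a smoothed estimate $q$ of $p$. Imagine swapping a copy of $\rho$ with $\ket{\sqrt q}=\sum_x\sqrt{q_x}\ket x$, controlled on a qubit in state $\ket+$, and then measuring both registers. On outcome $(x,y)$, the off-diagonal entry of the control qubit is proportional to $\rho_{xy}$. Each copy therefore gives a noisy observation of one random entry of $\rho$, and rows and columns are sampled roughly according to their weight. The algorithm of \cite{Sen26} also works with pairs of strings, but it isolates them by hashing, treats each probability scale separately, and adds phases along paths. Each of those steps costs logarithmic factors, and we need none of them.

A circuit that prepares $\ket{\sqrt q}$ needs $\Omega(k)$ gates in general. However, both registers are about to be measured, so we can generate and measure them one bit at a time. Given the control value and the earlier outcomes, the next qubit of $\ket{\sqrt q}$ is specified by a single conditional probability, which we look up in a trie. The whole measurement then costs $O(n)$.

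\paragraph{Learning in operator norm.} Matrix Bernstein would lose a factor $\log k$ in the analysis of the sampled entries. To avoid this loss we delete the rows and columns that were sampled too often. There is a further difficulty: with only $O(k)$ samples, $q_x$ badly underestimates $p_x$ for some strings $x$, and we cannot tell which. We bound the mass of all subsets of these strings simultaneously and show that their rows are harmless.

\paragraph{Learning pure states.} If $k$ is at least a small power of $n$, then $\Lambda=O(1)$ and we take the top eigenvector of $\hat\rho$. For smaller $k$ this would waste a factor $\Lambda$, but now $\poly(k)$ computation is affordable. A semidefinite program finds a vector having constant overlap with $\ket\psi$, and one clipped step of the power method on fresh data completes the job.

\paragraph{Learning mixed states.} Fidelity is sensitive to small eigenvalues, so we find the eigenvectors one at a time and filter out those already found. Reflecting about a known $k$-sparse vector is again too expensive. Instead we antisymmetrize the copy with the known vectors, which annihilates its component in their span. This can also be done one bit at a time, because a Slater determinant has easily computed conditional probabilities.

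\paragraph{Model and conventions.} We charge one step for a one- or two-qubit gate, a single-qubit measurement, or a reset. Gates may depend on earlier outcomes on the same copy, as they do in \cite{Sen26}. Classical computation takes place on a random access machine, with unit cost for arithmetic, for elementary functions of real numbers, and for drawing a uniform random number. Strings are handled bit by bit. As in \cite{Sen26}, numerical precision is not charged. Unlike the circuits there, ours use rotations by general angles.

Throughout, $2\le k\le2^n$ and $\eps,\eta,\delta\in(0,1/2]$. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant that may change between occurrences. Note that $k+\log(1/\delta)\le\Lambda k$, and that dividing $\delta$ by $O(k)$ changes $\Lambda$ by a constant factor.

\subsection{Open Questions}
\question{Can $k$-sparse states of rank $r$ be learned in $O(rkn/\eps)$ time when $r$ grows?}
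We have not optimized the power of $r$ in Theorem~\ref{thm:mixed}. At full rank, however, a linear dependence would require joint measurements \cite{CHLLS23}.

\question{Can the bounds of Theorem~\ref{thm:pure} be attained with shallow circuits, or with no entangling gates?}
Our circuits have $\Theta(n)$ rounds of feed-forward. The question of \cite{Sen26} about single-qubit Pauli measurements is not answered here.

\section{The Operator Norm Algorithm}
Algorithm~\ref{alg:op} uses two measurements. One is the computational basis measurement, and the other is the \emph{pair measurement} constructed in Lemma~\ref{lem:pair}. For a set $U$ of strings, let $\Pi_U=\sum_{x\in U}\ket x\!\bra x$.

\begin{algorithm}[ht]
\caption{Sparse Tomography in Operator Norm}\label{alg:op}
\begin{algorithmic}[1]
\Statex \textbf{Input:} copies of $\rho$ and parameters $k,\eta,\delta$. Set $N=\lceil C\Lambda k/\eta^2\rceil$.
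\State Measure $N$ copies in the computational basis, with empirical distribution $\hat p$. Let $S$ contain the $k$ most frequent observed strings, or all of them if there are fewer. Let $q$ be the distribution on $S$ with $q_x\propto\hat p_x+1/k$.
\State Apply the pair measurement for $q$ to $N$ fresh copies, obtaining $(x_i,y_i,\omega_i)$. Form
\[
R=\frac2N\sum_{i:\ x_i,y_i\in S}\frac{\omega_i}{\sqrt{q_{x_i}q_{y_i}}}\ket{x_i}\!\bra{y_i}.
\]
\State Let $S'$ contain those $x\in S$ that occur at most $10Nq_x$ times in $x_1,y_1,\dots,x_N,y_N$.
\State \Return $\hat\rho=\frac12\Pi_{S'}(R+R^*)\Pi_{S'}$.
\end{algorithmic}
\end{algorithm}

We describe the bit-by-bit implementation in the generality needed for Section~\ref{sec:mixed}. The following notion is a variant of Van den Nest's computationally tractable states \cite{VdN11}.

\begin{definition}[Tractable states]
A state $\Phi$ on $m$ registers of $n$ qubits is \emph{$T$-tractable} if a classical procedure does the following in total time $T$. It is fed a string of $mn$ bits, one bit at a time. Before each bit, it reports the conditional distribution of that bit under $|\Phi|^2$ given the earlier bits. At the end it reports the phase of the amplitude of the string. After a prefix of probability zero, it may report any distributions and any phase.
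\end{definition}

\begin{lemma}[Measuring without preparing the reference]\label{lem:lazy}
Consider a control register with $J$ basis values $c$, each recognizable from $O(1)$ of its qubits. For each $c$, let $l(c)\in\{1,\dots,m+1\}$ and let $\Phi_c$ be a $T$-tractable state on $m$ registers. Consider this operation on an $n$-qubit input: controlled on $c$, place the input in register $l(c)$ and $\Phi_c$ in the other $m$ registers, and then measure all $m+1$ registers in the computational basis. The outcome and the resulting state of the control can be produced exactly with one work qubit, in time $O(J(T+(m+1)n))$.
\end{lemma}

\begin{proof}
For an outcome $\mathbf x=(x_1,\dots,x_{m+1})$, let $\mathbf x_{-l}$ be the tuple with $x_l$ deleted. We must implement the Kraus operators
\begin{equation}\label{eq:kraus}
K_{\mathbf x}=\sum_c\Phi_c(\mathbf x_{-l(c)})\,\ket c\!\bra c\otimes\bra{x_{l(c)}}.
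\end{equation}
We produce the bits of $\mathbf x$ in order. To produce bit $t$ of $x_l$, start with the work qubit in $\ket0$ and apply one gate controlled on each value $c$, as follows.
\begin{itemize}
\item If $l(c)=l$, swap the work qubit with input qubit $t$.
\item If $l(c)\ne l$, rotate the work qubit to $\sqrt{u_0}\ket0+\sqrt{u_1}\ket1$. Here $(u_0,u_1)$ is the conditional distribution of the next bit under $|\Phi_c|^2$, given the bits of $\mathbf x_{-l(c)}$ produced so far.
\end{itemize}
Then measure the work qubit and reset it.

These operations preserve $c$. If the measured bit is $b$, then branch $c$ is acted on by $\ket0\!\bra b$ on input qubit $t$ in the first case, and is multiplied by $\sqrt{u_b}$ in the second. By the chain rule, the total action in branch $c$ is $|\Phi_c(\mathbf x_{-l(c)})|\,\ket{0^n}\!\bra{x_{l(c)}}$. The input register ends in $\ket{0^n}$ in every branch and can be discarded. A diagonal gate on the control supplies the phases in \eqref{eq:kraus}. We used $O(J)$ gates per bit and ran each of the $J$ classical procedures once.
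\end{proof}

\begin{lemma}[Pair measurement]\label{lem:pair}
Let $q$ be a known distribution supported on at most $k$ strings. After $O(nk)$ preprocessing, one copy of any state $\rho$ can be measured in time $O(n)$, with two ancilla qubits, to obtain $x,y\in\{0,1\}^n$ and $\omega\in\{\pm1,\pm i\}$ such that
\begin{equation}\label{eq:pair}
\pi_{xy}:=\Pr[(x,y)]=\tfrac12(p_xq_y+q_xp_y),\qquad
\E\big[\omega\,\mathbf 1_{(x,y)}\big]=\tfrac12\sqrt{q_xq_y}\,\rho_{xy}.
\end{equation}
\end{lemma}

\begin{proof}
Store the support of $q$ in a binary trie, with the total mass of each prefix at its node. Walking down the trie shows that $\ket{\sqrt q}$ is $O(n)$-tractable. Apply Lemma~\ref{lem:lazy} with one control qubit in state $\ket+$, with $\Phi_0=\Phi_1=\ket{\sqrt q}$, and with $l(0)=1$ and $l(1)=2$. On outcome $(x,y)$, the unnormalized state of the control is
\[
\sigma=\frac12\begin{pmatrix}p_xq_y&\sqrt{q_xq_y}\,\rho_{xy}\\ \sqrt{q_xq_y}\,\rho_{yx}&q_xp_y\end{pmatrix}.
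\]
Its trace is $\pi_{xy}$. Measure Pauli $X$ or $Y$ on it, each with probability $1/2$, obtaining $s=\pm1$. Set $\omega=s$ for $X$ and $\omega=-is$ for $Y$. Then $\E[\omega\mathbf 1_{(x,y)}]=\frac12\Tr(\sigma(X-iY))=\sigma_{01}$.
\end{proof}

In particular, $\E R=\Pi_S\rho\Pi_S$ once $S$ and $q$ are fixed. The fluctuations of $R$ depend on the ratios $p_x/q_x$. For the analysis only, split $S$ into good and bad strings:
\[
G=\{x\in S:p_x\le4q_x\},\qquad B=S\setminus G.
\]
Let $\varphi(u)=u\log(e/u)$, with $\varphi(0)=0$. On $[0,1]$ this function is increasing and concave, and $\varphi(u)\ge u$.

\begin{lemma}[Classical preprocessing]\label{lem:pre}
Run Step 1 of Algorithm~\ref{alg:op} with any $N\ge1$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $p(G^c)\le C\big(\tau+(k+\log(1/\delta))/N\big)$.
\item[(b)] $p(U)\le32(\Lambda k/N)\,\varphi(q(U))$ for every $U\subseteq B$.
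\end{enumerate}
\end{lemma}

\begin{lemma}[Concentration after trimming]\label{lem:trim}
Let $d=N/(\Lambda k)\ge1$, and fix $S,q$ satisfying Lemma~\ref{lem:pre}(b). Put $G'=G\cap S'$. With probability at least $1-3\delta$ over Step 2,
\[
p(G\setminus G')\le C/d\qquad\text{and}\qquad
\|\Pi_{S'}R\Pi_{S'}-\Pi_{G'}\rho\Pi_{G'}\|\le C/\sqrt d.
\]
\end{lemma}

Lemma~\ref{lem:trim} is proved in Appendix~\ref{app:error} and Lemma~\ref{lem:pre} in Appendix~\ref{app:pre}. We also use repeatedly that, for every set $U$,
\begin{equation}\label{eq:rows}
\|\Pi_U\rho\|\le\|\Pi_U\sqrt\rho\|_F=\sqrt{p(U)}.
\end{equation}

\begin{theorem}[Theorem~\ref{thm:op}, restated]
Algorithm~\ref{alg:op} runs in time $O(nN)$, and with probability at least $1-\delta$ its output satisfies $\|\hat\rho-\rho\|\le\eta+C\sqrt\tau$.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:pre} and~\ref{lem:trim} with $\delta/5$ in place of $\delta$. Taking Hermitian parts does not increase the norm, so $\|\hat\rho-\Pi_{G'}\rho\Pi_{G'}\|\le C/\sqrt d$. By \eqref{eq:rows},
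\[
\|\rho-\Pi_{G'}\rho\Pi_{G'}\|\le2\|(I-\Pi_{G'})\rho\|\le2\sqrt{p(G^c)+p(G\setminus G')}\le C\sqrt\tau+C/\sqrt d.
\]
The error bound follows because $d$ is a sufficiently large multiple of $1/\eta^2$.

Step 1 inserts $N$ strings into a trie and selects the $k$ largest counts, in time $O(nN)$. Each pair measurement costs $O(n)$, as does replacing its two strings by their indices in $S$. Steps 3 and 4 take $O(N)$ time on the resulting list of at most $N$ entries.
\end{proof}

\section{The Pure State Algorithm}
We need two classical subroutines. The first is randomized subspace iteration (see \cite{HMT11}). We include a proof of the form that we use.

\begin{lemma}[Finding an eigenpair]\label{lem:eig}
Let $H$ be a Hermitian matrix supported on a known set of at most $k$ strings, and suppose multiplication by $H$ takes time $T\ge k$. Suppose $\|H-\sigma\|\le\theta\le1/(16r)$ for a state $\sigma$ of rank at most $r\le k$. In time $\poly(r)\,(T\log(k/\delta)+\log(1/\theta))$, with probability at least $1-\delta$, one can find a unit vector $v$ in the range of $H$ and a number $\lambda\in[1/(2r),2]$ such that $\|\sigma v-\lambda v\|\le5\theta$.
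\end{lemma}

\begin{proof}
Work in the span of the given strings, and let $r'$ be the smaller of $r$ and its dimension. By Weyl's inequality, at most $r'$ eigenvalues of $H$ exceed $\theta$ in modulus. Let the columns $e_i$ of a matrix $E$ be orthonormal eigenvectors for the $r'$ eigenvalues $\lambda_i$ of largest modulus. Draw a standard complex Gaussian matrix $\Gamma$ with $r'$ columns. Compute $H^L\Gamma$ for $L=\lceil C\log(k/\delta)\rceil$, and let $Z$ project onto its range.

The matrix $E^*\Gamma$ is square and Gaussian. The norm of each row of its inverse is the reciprocal of the distance from one column to the span of the others, and this distance is the modulus of a standard Gaussian. Together with Markov's inequality for $\|\Gamma\|_F^2$, this gives $K:=\|\Gamma\|\,\|(E^*\Gamma)^{-1}\|\le\poly(k/\delta)$ with probability at least $1-\delta$.

Column $i$ of $\Gamma(E^*\Gamma)^{-1}$ equals $e_i+f_i$, where $E^*f_i=0$ and $\|f_i\|\le K$. So $\lambda_i^Le_i+H^Lf_i$ lies in the range of $Z$. If $|\lambda_i|>2\theta$, it follows that
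\[
\|(I-Z)He_i\|\le|\lambda_i|^{1-L}\theta^LK\le2^{1-L}\theta K\le\theta/r.
\]
All other eigenvalues have modulus at most $2\theta$. Hence $\|(I-Z)H\|\le3\theta$ and $\|ZHZ-\sigma\|\le7\theta$.

The matrix $ZHZ$ acts on at most $r$ dimensions. Compute its top eigenpair $(\lambda,v)$ with eigenvalue error and residual at most $\theta$, in time $\poly(r)\log(1/\theta)$. Then $\lambda$ is within $8\theta$ of $\|\sigma\|\in[1/r,1]$. Moreover $\|Hv-\lambda v\|\le\theta+\|(I-Z)Hv\|\le4\theta$, which gives the claim.
\end{proof}

\begin{theorem}[Alon and Naor \cite{AN06}]\label{thm:AN}
There are an absolute constant $\gamma\in(0,1]$ and a deterministic polynomial-time algorithm that, given a rational $m\times m$ matrix $M$, finds $s,s'\in\{\pm1\}^m$ for which $s^{\mathsf T}Ms'$ is at least $\gamma$ times its maximum over all such pairs.
\end{theorem}

Fix a constant $g\ge2$ such that this algorithm takes time $O(m^g)$ on entries with $O(\log m)$ bits. Given $S$ and $q$, define the set of unit vectors
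\[
\mathcal V=\big\{v\in\mathbb C^S:\ v_x\in\sqrt{q_x/2}\cdot\{\pm1\pm i\}\text{ for all }x\in S\big\}.
\]
For $u,v\in\mathcal V$, the quantity $\Real\bra uR\ket v$ is a real bilinear form in the $2|S|$ signs of $u$ and the $2|S|$ signs of $v$.

\begin{algorithm}[ht]
\caption{Sparse Pure State Tomography in Linear Time}\label{alg:pure}
\begin{algorithmic}[1]
\Statex \textbf{Input:} copies of the state and parameters $k,\eps,\delta$.
\If{$k^g>n$}
\State Set $\theta=\sqrt\eps/16$. Run Algorithm~\ref{alg:op} with $\eta=\theta/2$, obtaining $\hat\rho$.
\State \Return the vector found by Lemma~\ref{lem:eig} for $H=\hat\rho$ and $r=1$.
\Else
\State Run Steps 1 and 2 of Algorithm~\ref{alg:op} with $N=\lceil C(k+\log(1/\delta))/\eps\rceil$, obtaining $S,q,R$.
\State Round the coefficients of $\Real\bra uR\ket v$ to $O(\log k)$ bits. Apply Theorem~\ref{thm:AN} to get $u,v\in\mathcal V$.
\State Draw $N'\sim\mathrm{Poisson}(N)$, and abort if $N'>2N$.
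\State Form $R'$ like $R$ from $N'$ fresh pair measurements, keeping the prefactor $2/N$.
\State For $x\in S$, let $\chi_x$ be the point nearest to $(R'v)_x$ in the disc $\{|z|\le2\sqrt{q_x}\}$.
\State \Return $\chi/\|\chi\|$.
\EndIf
\end{algorithmic}
\end{algorithm}

The purpose of clipping is to make the dependence on $\log(1/\delta)$ additive.

\begin{lemma}[One clipped power step]\label{lem:clip}
Fix $S,q$ and $v\in\mathcal V$, and define $\chi$ as in Algorithm~\ref{alg:pure}, without the abort. With probability at least $1-\delta$,
\[
\|\chi-\rho v\|^2\le4p(G^c)+C\,\frac{k+\log(1/\delta)}N.
\]
\end{lemma}

\begin{proof}
Put $e_x=|\chi_x-(\rho v)_x|$, with $\chi_x=0$ outside $S$. By \eqref{eq:rows}, $|(\rho v)_x|\le\sqrt{p_x}$. For $x\notin G$ we also have $|\chi_x|\le\sqrt{p_x}$, so these coordinates contribute at most $4p(G^c)$.

For $x\in G$, write
\[
(R'v)_x=\frac{2\Sigma_x}{N\sqrt{q_x}},\qquad \Sigma_x=\sum_{i:\ x_i=x,\ y_i\in S}\frac{\omega_iv_{y_i}}{\sqrt{q_{y_i}}}.
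\]
The mean of $(R'v)_x$ is $(\rho v)_x$ by \eqref{eq:pair}. Since $N'$ is Poisson, the sums $\Sigma_x$ are independent. Each is a compound Poisson sum with terms of modulus one and rate at most $N(p_x+q_x)/2\le\frac52Nq_x$. For real $|s|\le1$, its centered real and imaginary parts therefore have moment generating functions at most $\exp(\frac52Nq_xs^2)$. The Chernoff bound gives
\[
\Pr\big[|(R'v)_x-(\rho v)_x|\ge t\big]\le4\exp\big(-N\min\{t^2,t\sqrt{q_x}\}/C\big).
\]
The number $(\rho v)_x$ lies in the clipping disc. So clipping cannot increase the error, and $e_x\le4\sqrt{q_x}$. Consequently there is an absolute constant $C'$ with $\Pr[e_x\ge t]\le4e^{-Nt^2/C'}$ for every $t\ge0$. Integration gives $\E\exp(Ne_x^2/(2C'))\le5$. By independence and Markov's inequality, $\sum_{x\in G}e_x^2\le2C'(k\log5+\log(1/\delta))/N$ with probability at least $1-\delta$.
\end{proof}

\begin{theorem}[Theorem~\ref{thm:pure}, restated]
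Let $\delta\ge(nk)^{-a}$, let $\ket\psi$ be $k$-sparse, and suppose $\Delta:=1-\bra\psi\rho\ket\psi\le c\eps$. On copies of $\rho$, Algorithm~\ref{alg:pure} reaches infidelity at most $\eps$ with $\ket\psi$ with probability at least $1-\delta$. It uses $O((k+\log(1/\delta))/\eps)$ copies, and its running time is $O(n)$ times this bound.
\end{theorem}

\begin{proof}
We use a constant number of events, each with failure probability a small multiple of $\delta$. The projector onto the support of $\ket\psi$ dominates $\ket\psi\!\bra\psi$, so $\tau\le\Delta$. The operator norm of a difference of states is at most their trace distance, so $\|\rho-\ket\psi\!\bra\psi\|\le\sqrt\Delta$.

\emph{Case $k^g>n$.} Here $\delta\ge k^{-a(g+1)}$, so $\Lambda=O(1)$ and $N=O(k/\eps)$. For small $c$, Theorem~\ref{thm:op} gives $\|\hat\rho-\ket\psi\!\bra\psi\|\le\theta$. Apply $I-\ket\psi\!\bra\psi$ to the residual in Lemma~\ref{lem:eig}. Since $\lambda\ge1/2$, we get
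\[
1-|\langle\psi|v\rangle|^2=\|(I-\ket\psi\!\bra\psi)v\|^2\le100\theta^2\le\eps.
\]
Finding $v$ takes time $O(N\log(k/\delta))$, and $\log(k/\delta)=O(n)$.

\emph{Case $k^g\le n$.} By Lemma~\ref{lem:pre}(a), we can make $p(G^c)$ an arbitrarily small multiple of $\eps$ by taking $c$ small and the constant in $N$ large. Let $f$ be the rounded bilinear form. For fixed $u,v\in\mathcal V$, the number $\Real\bra uR\ket v$ is an average of $N$ independent terms in $[-2,2]$, with mean $\Real\bra u\rho\ket v$. Apply Hoeffding's inequality and a union bound over the at most $16^k$ pairs. Adding the rounding error and $\sqrt\Delta$, we obtain
\begin{equation}\label{eq:uniform}
\big|f(u,v)-\Real\big(\langle u|\psi\rangle\langle\psi|v\rangle\big)\big|\le\gamma/40\qquad\text{for all }u,v\in\mathcal V.
\end{equation}
Choose $w\in\mathcal V$ whose real and imaginary parts have the same signs as those of $\psi$. By \eqref{eq:rows},
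\[
\Real\langle\psi|w\rangle\ge\sum_{x\in G}\sqrt{p_x/8}\,|\psi_x|
\ge\frac{|\bra\psi\Pi_G\rho\ket\psi|}{\sqrt8}
\ge\frac{1-\Delta-\sqrt{p(G^c)}}{\sqrt8}\ge\frac1{\sqrt{10}}.
\]
Thus $f(w,w)\ge3/40$, and the pair found by the algorithm has $f(u,v)\ge3\gamma/40$. By \eqref{eq:uniform}, $|\langle\psi|v\rangle|\ge\gamma/20$.

Lemma~\ref{lem:clip} now gives, for suitable constants,
\[
\big\|\chi-\langle\psi|v\rangle\psi\big\|\le\|\chi-\rho v\|+\sqrt\Delta\le\gamma\sqrt\eps/20.
\]
So $\psi$ is within distance $\sqrt\eps$ of a multiple of $\chi$. This implies that $\chi\ne0$ and that the output has infidelity at most $\eps$. The abort has probability at most $e^{-N/3}$. Theorem~\ref{thm:AN} costs $O(k^g)=O(n)$ time, and the other steps cost $O(nN)$.
\end{proof}

The second case did not use the lower bound on $\delta$. Running that branch for every $k$ gives the same copy bound for all $\delta$, with an additional $\poly(k)$ classical steps.

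\section{The Mixed State Algorithm}\label{sec:mixed}
Suppose we have found some approximate eigenvectors of $\rho$. The next lemma lets us run Algorithm~\ref{alg:op} on the part of $\rho$ orthogonal to them. The procedure accepts rarely when that part has small trace, and the statistical error shrinks accordingly.

\begin{lemma}[Filtering out known vectors]\label{lem:filter}
Let $v_1,\dots,v_{j-1}$ be known orthonormal vectors supported on a common set of at most $k$ strings, and let $P$ project onto their span. Put $\rho^\perp=(I-P)\rho(I-P)$ and $t=\Tr\rho^\perp$. There is a procedure on one copy of $\rho$ that accepts with probability $t/j$. Conditioned on acceptance, it returns the outcome of measuring
\[
\sigma=\frac1j\left(P+\frac{\rho^\perp}{t}\right),
\]
either in the computational basis or with a pair measurement, as we choose. It uses $O(j)$ ancilla qubits and $\poly(j)\,n$ time, after $\poly(j)\,nk$ preprocessing.
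\end{lemma}

\begin{proof}
The case $j=1$ is immediate. Otherwise let $m=j-1$, and consider the Slater determinant
\[
\Phi(x_1,\dots,x_m)=\frac1{\sqrt{m!}}\det\big[v_i(x_l)\big]_{i,l\le m}.
\]
We first describe an ideal circuit. Prepare a control in the uniform superposition over $c\in\{1,\dots,j\}$. Place the input in register $c$ and $\Phi$ in the other $j-1$ registers. Accept if the control is found in the state $j^{-1/2}\sum_c(-1)^c\ket c$, and keep register $j$.

Take a pure input $\phi$, and put $\phi^\perp=(I-P)\phi$. By Laplace expansion, the accepted amplitude at $(x_1,\dots,x_j)$ is $\pm1/(j\sqrt{m!})$ times the determinant of $v_1,\dots,v_m,\phi$ evaluated at these strings. Replacing $\phi$ by $\phi^\perp$ does not change this determinant. The accepted vector is therefore zero if $\phi^\perp=0$. Otherwise it is $\pm\|\phi^\perp\|/\sqrt j$ times the normalized Slater determinant of $v_1,\dots,v_m,\phi^\perp/\|\phi^\perp\|$. One register of a Slater determinant is maximally mixed on the span of its vectors. Hence register $j$ has unnormalized state
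\[
\frac1{j^2}\Big(\|\phi^\perp\|^2P+\ket{\phi^\perp}\!\bra{\phi^\perp}\Big).
\]
By linearity, input $\rho$ gives $(tP+\rho^\perp)/j^2=(t/j)\sigma$, as required.

Next we show that $\Phi$ is tractable, using the sampling rule for determinantal processes \cite{HKPV06}. Let $z_x=(v_1(x),\dots,v_m(x))^{\mathsf T}$, so that $\sum_xz_xz_x^*=I_m$. Let $Q_l$ project onto the orthogonal complement of $z_{x_1},\dots,z_{x_{l-1}}$. Gram--Schmidt orthogonalization gives
\[
|\Phi(x_1,\dots,x_m)|^2=\prod_{l=1}^m\frac{\|Q_lz_{x_l}\|^2}{m-l+1}.
\]
If the earlier factors are nonzero, factor $l$ sums to one over $x_l$. It is thus the conditional distribution of $x_l$. At each node $w$ of the trie of the common support, store the sum $M_w$ of $z_xz_x^*$ over the strings $x$ extending $w$. The conditional probability that $x_l$ begins with $w$ is then $\Tr(Q_lM_w)/(m-l+1)$. The final phase comes from one determinant. So $\Phi$ is $\poly(j)\,n$-tractable.

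The measurement of the control commutes with operations on register $j$, so we postpone it to the end. We may also measure the discarded registers in the computational basis. If register $j$ is to be measured in that basis, Lemma~\ref{lem:lazy} now applies directly. A pair measurement adds a register $j+1$ holding $\ket{\sqrt q}$, and a control bit $c'$ that exchanges registers $j$ and $j+1$. For each value of $(c,c')$, the input occupies one known register. The remaining registers hold the product of $\Phi$ and $\ket{\sqrt q}$, with the registers of $\Phi$ in their original order. This product is tractable, so Lemma~\ref{lem:lazy} applies with $J=2j$. We store $c$ in unary, and preparing and measuring it takes $O(j)$ gates.
\end{proof}

\begin{algorithm}[ht]
\caption{Sparse Low-Rank Tomography}\label{alg:mixed}
\begin{algorithmic}[1]
\Statex \textbf{Input:} copies of $\rho$ and parameters $k,r,\eps,\delta$. Set $\kappa=c_0\eps/r^4$ for a small absolute constant $c_0$. Run each subroutine with failure probability $\delta/(4r)$.
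\For{$j=1,\dots,r$}
\State Let $P_j$ project onto $v_1,\dots,v_{j-1}$, and let $\sigma_j$ be the filtered state of Lemma~\ref{lem:filter}.
\State Run the filter $\lceil Cr\log(r/\delta)/\kappa\rceil$ times. Let $\hat t_j$ be $j$ times the acceptance frequency.
\State If $\hat t_j\le\eps/9$, leave the loop. Otherwise set $\theta_j=(\kappa/\hat t_j)^{1/2}$.
\State Run Algorithm~\ref{alg:op} on $\sigma_j$ with $\eta=\theta_j/j$, obtaining $\hat\sigma_j$. Abort if this needs more than $Cr^3\Lambda k/\kappa$ copies of $\rho$.
\State Apply Lemma~\ref{lem:eig} to $H_j=j(I-P_j)\hat\sigma_j(I-P_j)$, obtaining $(\lambda,v_j)$. Set $\lambda_j=\hat t_j\lambda$.
\EndFor
\State \Return $\hat\rho=\tilde\rho/\Tr\tilde\rho$, where $\tilde\rho=\sum_j\lambda_jv_jv_j^*$ is summed over the completed rounds.
\end{algorithmic}
\end{algorithm}

We track the error in the Bures distance between positive semidefinite matrices,
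\[
d_{\mathrm B}(M,M')=\min\{\|Y-Y'\|_F:\ YY^*=M,\ Y'Y'^*=M'\},
\]
where $Y$ and $Y'$ have any common number of columns. This is a metric, and $d_{\mathrm B}(M,M')^2=\Tr M+\Tr M'-2\|\sqrt M\sqrt{M'}\|_1$ \cite{BJL19}. Adding the same positive semidefinite matrix to both arguments cannot increase it, since we may append the same columns to both factors.

\begin{lemma}[Removing one approximate eigenvector]\label{lem:peel}
Let $M=XX^*$, let $v$ be a unit vector with $\mu=v^*Mv>0$, and let $\lambda\ge0$ satisfy $\|Mv-\lambda v\|\le\zeta\sqrt\mu$. Put $X'=(I-vv^*)X$ and $w=X^*v/\sqrt\mu$. Then $w$ is a unit vector, $\|X'w\|\le\zeta$, and
\[
d_{\mathrm B}(M,\ \lambda vv^*+X'X'^*)\le3\zeta.
\]
\end{lemma}

\begin{proof}
We have $\|w\|=1$ and $X=\sqrt\mu\,vw^*+X'$. Next, $X'w=(I-vv^*)Mv/\sqrt\mu$ has norm at most $\zeta$, and $|\sqrt\mu-\sqrt\lambda|\le|\mu-\lambda|/\sqrt\mu\le\zeta$. Consider the factors
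\[
Y=\big[\,X,\ 0\,\big],\qquad Y'=\big[\,\sqrt\lambda\,vw^*+X'(I-ww^*),\ X'w\,\big].
\]
They satisfy $YY^*=M$ and $Y'Y'^*=\lambda vv^*+X'X'^*$. Finally, $\|Y-Y'\|_F\le|\sqrt\mu-\sqrt\lambda|+2\|X'w\|\le3\zeta$.
\end{proof}

\begin{theorem}[Theorem~\ref{thm:mixed}, restated]
Let $\rho$ be $k$-sparse of rank at most $r$, and let $\delta\ge(nk)^{-a}$. Algorithm~\ref{alg:mixed} achieves $F(\rho,\hat\rho)\ge1-\eps$ with probability at least $1-\delta$, using $O(r^8\Lambda k/\eps)$ copies and $\poly(r)\,\Lambda kn/\eps$ time.
\end{theorem}

\begin{proof}
Write $\rho=XX^*$, where $X$ has $r$ columns. Put $X_j=(I-P_j)X$, $\rho_j=X_jX_j^*$ and $t_j=\Tr\rho_j$. Since $v_j$ lies in the range of $H_j$, it is orthogonal to the earlier vectors. By induction, all $\sigma_j$, $H_j$ and $v_j$ are supported on the at most $k$ strings that support $\rho$. So Theorem~\ref{thm:op} applies to $\sigma_j$ with $\tau=0$. Each round involves four random events, and we condition on all of them.

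\emph{One round.} Bernstein's inequality gives $|\hat t_j^{1/2}-t_j^{1/2}|\le\sqrt\kappa$. If the loop is left in round $j$, then $t_j\le\eps/4$. This does not happen in round $1$, where $\hat t_1=1$. If the loop is not left, then for small $c_0$,
\[
t_j\ge\eps/16,\qquad t_j/2\le\hat t_j\le2t_j,\qquad|\hat t_j-t_j|\le3\sqrt{\kappa t_j},\qquad\theta_j\le1/(16r).
\]
Algorithm~\ref{alg:op} needs $O(\Lambda kj^2\hat t_j/\kappa)$ accepted copies, and a copy is accepted with probability at least $\hat t_j/(2j)$. By a Chernoff bound, the allotted copies suffice except with probability $\delta/(4r)$.

Since $j(I-P_j)\sigma_j(I-P_j)=\rho_j/t_j$, we have $\|H_j-\rho_j/t_j\|\le\theta_j$. Lemma~\ref{lem:eig} then gives
\[
\lambda_j\ge\frac{t_j}{4r},\qquad
\|\rho_jv_j-\lambda_jv_j\|\le5\theta_jt_j+2|\hat t_j-t_j|\le14\sqrt{\kappa t_j}.
\]
For small $c_0$, it follows that $\mu_j:=v_j^*\rho_jv_j\ge t_j/(8r)$. Hence Lemma~\ref{lem:peel} applies with $\zeta=40\sqrt{r\kappa}$. The unit vector $w_j=X_j^*v_j/\sqrt{\mu_j}\in\mathbb C^r$ satisfies
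\begin{equation}\label{eq:round}
\|X_{j+1}w_j\|\le\zeta,\qquad d_{\mathrm B}(\rho_j,\ \lambda_jv_jv_j^*+\rho_{j+1})\le3\zeta.
\end{equation}

\emph{The remainder.} Suppose all $r$ rounds are completed. We claim that $t_{r+1}\le\eps/4$. For $i<j$ we have $\|X_jw_i\|\le\|X_{i+1}w_i\|\le\zeta$. Since $\mu_j\ge\eps/(128r)$, for $i<j\le r$ this gives
\[
|w_j^*w_i|=\frac{|v_j^*X_jw_i|}{\sqrt{\mu_j}}\le\frac\zeta{\sqrt{\mu_j}}\le\frac1{2r}.
\]
By Gershgorin's theorem, the square matrix with columns $w_1,\dots,w_r$ has all squared singular values at least $1/2$. Therefore
\[
t_{r+1}=\|X_{r+1}\|_F^2\le2\sum_{i=1}^r\|X_{r+1}w_i\|^2\le2r\zeta^2\le\eps/4.
\]

\emph{Total error and cost.} However the loop ends, the remaining part of $\rho$ has trace at most $\eps/4$, and so has Bures distance at most $\sqrt\eps/2$ from zero. Summing \eqref{eq:round} gives $d_{\mathrm B}(\rho,\tilde\rho)\le3r\zeta+\sqrt\eps/2\le\sqrt\eps$. With $s=\Tr\tilde\rho$,
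\[
\eps\ge d_{\mathrm B}(\rho,\tilde\rho)^2=1+s-2\sqrt{sF(\rho,\hat\rho)}\ge1-F(\rho,\hat\rho).
\]
There are at most $r$ rounds. Each uses $O(r^3\Lambda k/\kappa)=O(r^7\Lambda k/\eps)$ copies, at a cost of $\poly(r)\,n$ per copy. We multiply by $H_j$ one factor at a time, in time $\poly(r)\Lambda k/\eps$. Since $\log(k/\delta)=O(n)$, the calls to Lemma~\ref{lem:eig} also fit within the time bound.
\end{proof}

\appendix
\section{Lower Bound}
We collect the known bounds against which our algorithms are measured.

\begin{proposition}\label{prop:lower}
Let $\eps,\eta,\delta$ be at most a sufficiently small constant, and let $1\le r\le k$. Learning $k$-sparse states of rank at most $r$ to infidelity $\eps$, with failure probability $\delta$, requires $\Omega((kr+\log(1/\delta))/\eps)$ copies. Learning them to error $\eta$ in operator norm requires $\Omega(k/\eta^2)$ copies.
\end{proposition}

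\begin{proof}
The bound $\Omega(kr/\eps)$ is \cite[Proposition A.1]{Sen26}, which rests on \cite{Yue23,SSW25}. For the dependence on $\delta$, take two $2$-sparse pure states with squared overlap $1-5\eps$. Their trace distance exceeds $2\sqrt\eps$, so a learner distinguishes them with error probability at most $\delta$. With $N$ copies, the Helstrom bound gives $\delta\ge\frac14(1-5\eps)^N$, and hence $N=\Omega(\log(1/\delta)/\eps)$. Finally, if a Hermitian matrix is within $\eta$ of a pure state, its top eigenvector has infidelity $O(\eta^2)$. The last claim therefore follows from the first.
\end{proof}

\section{Error Analysis}\label{app:error}
\subsection{Counting Pairs}
We start with two facts that are also used in Appendix~\ref{app:pre}. For $1\le u\le k$, put $\ell(u)=k\varphi(u/k)=u\log(ek/u)$. A set of size at most $k$ has at most $e^{\ell(u)}$ subsets of size at most $u$. Since $\ell(u)\ge\log(ek)$, definition \eqref{eq:Lambda} gives, for every $h\ge1$,
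\begin{equation}\label{eq:union}
\sum_{u=1}^ke^{(h-1)\ell(u)}e^{-h\Lambda\ell(u)}\le k(ek)^{-1-h(\Lambda-1)}\le\delta.
\end{equation}
The normalizing constant in the definition of $q$ is at most $2$, so $q_x\ge\frac12(\hat p_x+1/k)$ on $S$. In particular $|U|\le2kq(U)$. Monotonicity and concavity of $\varphi$ then give
\begin{equation}\label{eq:size}
\ell(|U|)\le2k\varphi(q(U))\qquad\text{for nonempty }U\subseteq S.
\end{equation}

Now fix $S,q$ and $d$ as in Lemma~\ref{lem:trim}. Let $W_{xy}$ be the fraction of the $N$ pair measurements with outcome $(x,y)$. Write $W(U,V)$ and $\pi(U,V)$ for the sums of $W_{xy}$ and $\pi_{xy}$ over $U\times V$.

\begin{lemma}[Discrepancy]\label{lem:disc}
With probability at least $1-\delta$, for all nonempty $U,V\subseteq S$ and all $\lambda\ge1$,
\begin{equation}\label{eq:disc}
W(U,V)\le\frac{6\varphi(\nu)}{d\lambda}+e^\lambda\pi(U,V),\qquad\text{where }\nu=\max\{q(U),q(V)\}.
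\end{equation}
\end{lemma}

\begin{proof}
Fix $U,V$ and let $u=\max\{|U|,|V|\}$. It suffices to treat the value $\lambda\ge1$ that minimizes the right side of \eqref{eq:disc}. The minimum is attained because $\pi(U,V)>0$; call it $w$. The variable $NW(U,V)$ is binomial, so
\[
\Pr[W(U,V)>w]\le\exp\big(Ne^\lambda\pi(U,V)-\lambda Nw\big)\le e^{-6\Lambda k\varphi(\nu)}\le e^{-3\Lambda\ell(u)},
\]
where the last step uses \eqref{eq:size}. There are at most $e^{2\ell(u)}$ pairs with a given $u$. Apply \eqref{eq:union} with $h=3$.
\end{proof}

\subsection{From Counts to the Operator Norm}
The next lemma is deterministic. Part (i) controls the bad strings, and part (ii) controls the heavy pairs among the good strings.

\begin{lemma}\label{lem:levels}
Assume \eqref{eq:disc} and Lemma~\ref{lem:pre}(b). Let $a,b$ be nonnegative vectors supported on $S'$, with $\sum_xq_xa_x^2\le1$ and $\sum_yq_yb_y^2\le1$.
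\begin{enumerate}
\item[(i)] If $a$ or $b$ is supported on $B$, then $\sum_{x,y}W_{xy}a_xb_y\le C/\sqrt d$.
\item[(ii)] If both are supported on $G$, then $\sum_{x,y:\ a_xb_y>4\sqrt d}W_{xy}a_xb_y\le C/\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s,t>0$, define the level sets $U_s=\{x:a_x>s\}$ and $V_t=\{y:b_y>t\}$. Put $\alpha(s)=q(U_s)$ and $\beta(t)=q(V_t)$. Then
\[
\int_0^\infty s\alpha(s)\,\mathrm ds\le\tfrac12,\qquad\int_0^\infty t\beta(t)\,\mathrm dt\le\tfrac12,\qquad s^2\alpha(s)\le1,\qquad t^2\beta(t)\le1.
\]
Let $\mathcal I=\{(s,t):1/\sqrt d\le s/t\le\sqrt d\}$. The definition of $S'$ gives $W(U_s,V_t)\le10\min\{\alpha(s),\beta(t)\}$. Using $\alpha(s)$ where $t<s/\sqrt d$, and $\beta(t)$ where $s<t/\sqrt d$, we obtain
\begin{equation}\label{eq:outer}
\iint_{\mathcal I^c}W(U_s,V_t)\,\mathrm ds\,\mathrm dt\le10/\sqrt d.
\end{equation}
All the bounds on $W$ and $\pi$ that we use are symmetric in their two arguments.

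(i) By symmetry, suppose $a$ is supported on $B$. Take nonempty $U\subseteq B$ and $V\subseteq S$, with $\nu$ as in \eqref{eq:disc}. Lemma~\ref{lem:pre}(b) gives
\[
q(U)\le p(U)\le32\varphi(\nu)/d,\qquad p(V)\le4q(V)+p(V\cap B)\le36\varphi(\nu).
\]
Hence $\pi(U,V)\le C\varphi(\nu)^2/d$. Choose $\lambda=1+\frac12\log(1/\nu)$ in \eqref{eq:disc}. This yields
\[
W(U,V)\le\frac{12\nu}d+\frac Cd\,\nu^{3/2}\log^2(e/\nu)\le\frac{C\nu}d.
\]
The sum in (i) equals $\iint W(U_s,V_t)\,\mathrm ds\,\mathrm dt$. The part over $\mathcal I$ is at most $(C/d)\iint_{\mathcal I}(\alpha(s)+\beta(t))\le C/\sqrt d$, and \eqref{eq:outer} bounds the rest.

(ii) If $a_xb_y>4\sqrt d$, the rectangle $[a_x/2,a_x)\times[b_y/2,b_y)$ lies in $\{st\ge\sqrt d\}$ and has area $a_xb_y/4$. So the sum in (ii) is at most $4\iint_{st\ge\sqrt d}W(U_s,V_t)\,\mathrm ds\,\mathrm dt$. By \eqref{eq:outer} and symmetry, it suffices to integrate over the part of $\mathcal I$ where $st\ge\sqrt d$ and $0<\alpha(s)\le\beta(t)$. There, set
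\[
z=\frac{st}{\sqrt d}\ge1,\qquad h=t^2\beta(t)\le1,\qquad\lambda=1+\tfrac12\log z+\log\frac1h\ge1.
\]
Since $t^2=z\cdot t\sqrt d/s$ and $t\sqrt d/s\ge1$,
\[
\log\frac e{\beta(t)}=1+\log\frac1h+\log z+\log\frac{t\sqrt d}s\le\lambda\Big(2+\log\frac{t\sqrt d}s\Big).
\]
On $G\times G$ we have $\pi_{xy}\le4q_xq_y$. Thus \eqref{eq:disc} gives
\[
W(U_s,V_t)\le\frac{6\beta(t)}d\Big(2+\log\frac{t\sqrt d}s\Big)+\frac{4e\,\alpha(s)\sqrt z}{t^2}.
\]
Integrating the first term over $0<s\le t\sqrt d$ gives $18t\beta(t)/\sqrt d$. Integrating the second over $t\ge\sqrt d/s$ gives $8e\,s\alpha(s)/\sqrt d$. The remaining integrations bound the total by $(9+4e)/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
We use three events, each of probability at least $1-\delta$. The first is that of Lemma~\ref{lem:disc}.

\emph{Little mass is trimmed.} Fix a nonempty $U\subseteq G$. Each of the counts $|\{i:x_i\in U\}|$ and $|\{i:y_i\in U\}|$ is binomial with mean at most $\frac52Nq(U)$. If every string of $U$ is trimmed, one of the counts exceeds $5Nq(U)$. This has probability at most $2e^{-5Nq(U)/6}$. A union bound over the at most $2^k$ sets $U$ shows that, with probability at least $1-\delta$,
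\[
p(G\setminus G')\le4q(G\setminus G')\le C(k+\log(1/\delta))/N\le C/d.
\]

\emph{The good block.} The set $G'$ is random, so for every nonempty $U\subseteq G$ we fix in advance a $\frac14$-net of the unit sphere of $\mathbb C^U$, of size at most $9^{2k}$. Let $u,v$ belong to one such net, and put $a_x=|u_x|/\sqrt{q_x}$ and $b_y=|v_y|/\sqrt{q_y}$, both zero outside $U$. The number $\bra uR\ket v$ is the average of $N$ independent copies of a variable $\xi$. It satisfies $|\xi|=2a_xb_y$ on outcome $(x,y)$, and by \eqref{eq:pair},
\[
\E\xi=\bra u\rho\ket v,\qquad\E|\xi|^2=4\sum_{x,y}\pi_{xy}a_x^2b_y^2\le16.
\]
Let $\xi'=\xi\,\mathbf 1[|\xi|\le8\sqrt d]$. Then $|\E\xi-\E\xi'|\le2/\sqrt d$. Apply Bernstein's inequality and a union bound over the $e^{O(k)}$ pairs $(u,v)$. With probability at least $1-\delta$, the empirical average of $\xi'$ differs from its mean, for every pair, by at most
\[
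C\Big(\sqrt{\Lambda k/N}+\sqrt d\,\Lambda k/N\Big)=2C/\sqrt d.
\]
For the net of $U=G'$, Lemma~\ref{lem:levels}(ii) bounds the empirical average of $|\xi-\xi'|$ by $C/\sqrt d$. Hence $|\bra u(R-\rho)\ket v|\le C/\sqrt d$ on that net. The operator norm is at most twice the maximum over a $\frac14$-net, so $\|\Pi_{G'}(R-\rho)\Pi_{G'}\|\le C/\sqrt d$.

\emph{The other blocks.} Put $B'=B\cap S'$. For unit vectors $u,v$ on $S'$, with $a,b$ defined by the same formulas, we have $|\bra uR\ket v|\le2\sum_{x,y}W_{xy}a_xb_y$. Lemma~\ref{lem:levels}(i) therefore bounds $\|\Pi_{B'}R\Pi_{S'}\|$ and $\|\Pi_{G'}R\Pi_{B'}\|$ by $C/\sqrt d$. These two blocks and $\Pi_{G'}R\Pi_{G'}$ sum to $\Pi_{S'}R\Pi_{S'}$, which completes the proof.
\end{proof}

\section{Classical Preprocessing}\label{app:pre}
\begin{proof}[Proof of Lemma~\ref{lem:pre}]
Let $K=\{x:p_x>2/k\}$. This set does not depend on the samples, and $|K|\le k$. Every $x\in B$ satisfies $p_x>4q_x\ge2\hat p_x+2/k$. So $B\subseteq K$, and $\hat p(U)\le p(U)/2$ for every $U\subseteq B$. For any fixed set $U$, the Chernoff bound gives
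\begin{equation}\label{eq:lowtail}
\Pr[\hat p(U)\le p(U)/2]\le e^{-Np(U)/8}.
\end{equation}

(a) Let $S^\star$ be a set of size at most $k$ whose complement has mass $\tau$. Put $\xi=8(2k+\log(2/\delta))/N$. Apply \eqref{eq:lowtail} to the at most $4^k$ subsets of $K\cup S^\star$. With probability at least $1-\delta/2$, every such subset $U$ has $p(U)\le\xi$ or $\hat p(U)>p(U)/2$. In particular, $p(B)\le\xi$.

With probability at least $1-\delta/2$ we also have $\hat p((S^\star)^c)\le2\tau+\xi$, since the opposite event has probability at most $e^{(e-1)N\tau-N(2\tau+\xi)}$. The set $S$ maximizes $\hat p$ among sets of size at most $k$. Therefore $\hat p(S^\star\setminus S)\le\hat p(S^c)\le2\tau+\xi$, and so $p(S^\star\setminus S)\le4\tau+2\xi$. Altogether,
\[
p(G^c)\le\tau+p(S^\star\setminus S)+p(B)\le5\tau+3\xi.
\]

(b) Apply \eqref{eq:lowtail} to every nonempty $U\subseteq K$ with $p(U)>16\Lambda\ell(|U|)/N$. By \eqref{eq:union} with $h=2$, with probability at least $1-\delta$ none of these sets has $\hat p(U)\le p(U)/2$. Then none of them is contained in $B$. Every nonempty $U\subseteq B$ thus satisfies
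\[
p(U)\le16\Lambda\ell(|U|)/N\le32(\Lambda k/N)\,\varphi(q(U)),
\]
where the last step is \eqref{eq:size}.
\end{proof}

\end{document}
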